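\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sparsify}{\textsc{Sparsify}}
\newcommand{\Compete}{\textsc{Compete}}
\newcommand{\PackStep}{\textsc{PackStep}}
\newcommand{\Pack}{\textsc{Pack}}
\newcommand{\Refine}{\textsc{Refine}}
\newcommand{\Shatter}{\textsc{Shatter}}

\title{Cluster-and-Compete: 3-Ruling Sets in $O(\log\log n)$ Rounds\\ in the Low-Memory MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized ruling set algorithms in the low-memory Massively Parallel Computation (MPC) model, where each machine has $O(n^\eps)$ words for an arbitrary constant $0<\eps<1$. For a graph with $n$ nodes, $m$ edges and maximum degree $\Delta$, Kothapalli, Pai, and Pemmaraju (FSTTCS 2020) compute a $\beta$-ruling set in $O(\beta\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$ rounds with $\tO(m+n^{1+\eps})$ total memory. The exponent of $\log\Delta$ is $1/6$ for $\beta=2$ and $1/14$ for $\beta=3$. When the total memory is near-linear, their exponents are $1/4$ and $1/6$.

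We show that a 3-ruling set of any graph, and hence a $\beta$-ruling set for every $\beta\ge3$, can be computed with high probability in $O(\log\log n)$ rounds with $\tO(m+n)$ total memory. For 2-ruling sets we obtain $O(\log^{1/6}\Delta+\log\log n)$ rounds, also with high probability and $\tO(m+n)$ total memory. This second result makes the $\log\log n$ factor additive and removes the extra memory, but it does not lower the exponent $1/6$.

The 3-ruling set algorithm rests on a \emph{Cluster-and-Compete Theorem}. In $O(1)$ rounds, it reduces polynomially the number of clusters that meet the neighborhood of a node, for all uncovered nodes outside a small exceptional set, at no cost in the ruling distance.
\end{abstract}

\section{Introduction}

The \emph{Massively Parallel Computation (MPC)} model~\cite{KSV10} is the standard abstraction of systems such as MapReduce and Spark. The input is spread over machines with $S$ words of memory each. In every synchronous round, a machine computes on its own data and then exchanges at most $S$ words with the other machines. An algorithm is judged by its number of rounds and by the total memory of all machines.

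For graphs with $n$ nodes, $m$ edges and maximum degree $\Delta$, the known bounds for symmetry breaking depend sharply on $S$. The maximal independent set (MIS) problem illustrates this.
\begin{itemize}
\item \textbf{Superlinear or near-linear memory.} An MIS can be found in $O(1)$ rounds if $S=n^{1+\eps}$~\cite{HLL18}, and in $O(\log\log n)$ rounds if $S=\tO(n)$~\cite{GGKMR18}.
\item \textbf{Strongly sublinear memory.} If $S=O(n^\eps)$ for a constant $\eps<1$, the MIS algorithm of Ghaffari and Uitto~\cite{GU19} takes $O(\sqrt{\log\Delta}\log\log\Delta+\sqrt{\log\log n})$ rounds. This regime is called the \emph{low-memory MPC model}, and it is the subject of this paper.
\end{itemize}

A \emph{$\beta$-ruling set} is an independent set that has a member within distance $\beta$ of every node. Thus an MIS is a 1-ruling set. Kothapalli, Pai, and Pemmaraju~\cite{KPP20} showed that larger values of $\beta$ allow much faster low-memory algorithms. For $\beta\ge2$, their Sample-and-Gather method gives
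\[
O\bigl(\beta\cdot\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n\bigr)
\]
rounds with $\tO(m+n^{1+\eps})$ total memory. With near-linear total memory it gives $\beta\log^{1/(2\beta)}\Delta\cdot\mathrm{poly}(\log\log n)$ rounds. We know of no better published bounds for general graphs; see~\cite{BLMU26} for a recent account. For constant $\beta$, both bounds contain a power of $\log\Delta$. The first becomes $\mathrm{poly}(\log\log n)$ for all $\Delta$ only when $\beta=\Omega(\log\log\log n)$. This suggests the following question.
\begin{quote}
\emph{How small can $\beta$ be if a $\beta$-ruling set of an arbitrary graph is to be found in $O(\log\log n)$ low-memory MPC rounds? Is superlinear total memory needed for the fastest algorithms?}
\end{quote}

\subsection{Main Results}

Both results below are randomized and succeed with high probability. They hold for all graphs and every constant $0<\eps<1$, and use polynomial local computation.
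\begin{enumerate}
\item A 3-ruling set can be computed in $O(\log\log n)$ rounds with $\tO(m+n)$ total memory (Theorem~\ref{thm:three}). The bounds of~\cite{KPP20} are $O(\log^{1/14}\Delta\cdot\log\log n)$ with superlinear total memory and $\log^{1/6}\Delta\cdot\mathrm{poly}(\log\log n)$ with near-linear total memory. As a function of $n$, the improvement is exponential. A 3-ruling set is also a $\beta$-ruling set for each $\beta\ge3$, so the same bound holds for all these problems.

\item A 2-ruling set can be computed in $O(\log^{1/6}\Delta+\log\log n)$ rounds with $\tO(m+n)$ total memory (Theorem~\ref{thm:two}). With this much total memory, the previous exponent was $1/4$. With $\tO(m+n^{1+\eps})$ total memory, the previous bound was $O(\log^{1/6}\Delta\cdot\log\log n)$. We do not obtain an exponent below $1/6$.
\end{enumerate}

\noindent\textbf{Technical Contributions.}
The algorithms of~\cite{GV07,BKP14,KPP20} repeatedly replace the graph by a sparser dominating set, and each replacement adds one to the ruling distance. We instead keep all uncovered nodes and maintain a partition of them into clusters. Progress is measured by the \emph{overlap}, the largest number of clusters that meet one closed neighborhood. If each cluster chooses a maximal set of its nodes at pairwise distance at least 3, then the chosen nodes induce a graph whose degree is at most the overlap. An MIS of that graph is a 3-ruling set.

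To reduce the overlap, a node that sees many clusters moves to one of a few randomly chosen leader clusters, and the other nodes stay where they are. If a node $y$ still sees many clusters, then many clusters can offer a candidate for the independent set within distance 3 of $y$. We would like one of these candidates to be selected. The difficulty is that their chances are strongly correlated, since a single cluster may be adjacent to all of them. We resolve conflicts by a \emph{random tournament} among a sample of the clusters. If the candidates outnumber the clusters adjacent to any one of them by a factor $K$, this fails with probability only $2^{-\Omega(\log^2K)}$.

The square in this exponent is what makes the memory bound work. The nodes that fail when the overlap is $d$ are a $2^{-\Omega(\log^2d)}$ fraction of all nodes, so each can be given $d^{\Omega(\log d)}$ words. That is enough to store a ball of radius $\Omega(\log d)$ in a graph of degree $d$, and $O(\log d)$ local steps shatter such a graph.

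A second difficulty is that clusters need not fit on a machine. We keep every cluster inside the union of a small number of neighborhoods, which lets us process it from $O(1)$ small samples.

The 2-ruling set algorithm follows the outline of~\cite{KPP20} with two changes. Balls are stored only for sampled nodes, which are few. Also, the balls for later phases are grown while the current phase is being simulated.

\subsection{Other Related Work}

With linear memory per machine, 2-ruling sets take $O(1)$ rounds~\cite{CKPU23}, even deterministically~\cite{GP24}. In the low-memory model, Ji et al.~\cite{JKPS25} give a deterministic $\beta$-ruling set algorithm with $O(\log^{1/(2^\beta-1)}\Delta\cdot\log\log\Delta+\log\log n)$ rounds. Baumecker et al.~\cite{BLMU26} compute 2-ruling sets in $O(\log\log\log n)$ rounds with $O(m+n^{1+\eps})$ total memory when the arboricity is at most $2^{\mathrm{poly}(\log\log n)}$. Their degree reduction treats low-degree and high-degree neighbors separately, much as we treat nodes that stay and nodes that move.

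Several of our tools have earlier sources. Partitions of small overlap are known as sparse partitions~\cite{JLNRS05}. Flin et al.~\cite[Lemma~2.1]{FGHMN26} let centers propose independent sets and then take an MIS of the union, to find ruling sets under bounded local independence. Proper colorings with few colors in each neighborhood were introduced in~\cite{EFHKRS86}. The last step of our tournament analysis is the argument of Erd\H{o}s~\cite{Erd63} that in a random tournament any few players are all beaten by someone. Running a greedy algorithm on successive samples is the filtering method~\cite{LMSV11}. The sparsification routine is from~\cite{KP12,BKP14}. The shattering routine and its sparse simulation adapt~\cite{Gha16,Gha17,GU19,BEPS16}; we prove the versions we need. Ghaffari, Grunau, and Jin~\cite{GGJ20} used a different form of pipelining to save a $\log\log n$ factor on sparse graphs.

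\subsection{Technical Preliminaries}

\textbf{Conventions.} The constant $\eps$ is fixed, and hidden constants may depend on it. The notation $\tO$ hides factors polylogarithmic in $n$, and $\log$ is the binary logarithm. We assume that $\Delta\ge2$ and that $n$ exceeds a suitable constant. Let $\lambda=\lceil c\ln n\rceil$ for a large constant $c$. An event holds \emph{with high probability (whp)} if its failure probability can be made smaller than any fixed power of $1/n$ by the choice of $c$. We take union bounds over polynomially many such events without comment. For a sum $\xi$ of independent indicators with mean $\mu$, Chernoff bounds give:
\begin{itemize}
\item[(C1)] if $\mu'\ge\max\{\mu,\lambda\}$, then $\xi<2\mu'$ whp;
\item[(C2)] if $\mu\ge\lambda$, then $\xi>\mu/2$ whp.
\end{itemize}

\noindent\textbf{MPC primitives.} Sorting and prefix sums take $O(1)$ low-memory rounds and linear total memory~\cite{GSZ11}. As usual, this lets us group records by a key, remove duplicates, and compute the sum or minimum of each group. It also lets us answer each of a set of requests with a copy of the records that have the requested key. These operations take $O(1)$ rounds and memory linear in the size of their input and output, whatever the degrees are.

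\medskip\noindent\textbf{Graph-theoretic notation.} The input graph is $G=(V,E)$. Distances are measured in $G$ unless another graph is named. We write $B_r(v)$ for the set of nodes within distance $r$ of $v$, and $N[v]=B_1(v)$. Both notations extend to sets by taking unions. A \emph{$p$-sample} of a set contains each element independently with probability $p$.

\medskip\noindent\textbf{Sparsification.} The procedure $\Sparsify(X;p_1,\dots,p_L)$ starts with $X_0=X$. In step $s$ it takes a $p_s$-sample $U_s$ of $X_{s-1}$ and sets $X_s=X_{s-1}\setminus N[U_s]$. It returns $U=\bigcup_sU_s$, which dominates $X\setminus X_L$. If $p_L=1$ then $X_L$ is empty.

\begin{lemma}[cf.~\cite{KP12}]\label{lem:sparsify}
Suppose that $G[X]$ has maximum degree at most $1/p_0$, and that $p_s\le fp_{s-1}$ for $1\le s\le L$, where $f\ge1$ and $L\le n$. Then whp each $G[X_s]$ has maximum degree at most $\lambda/p_s$, and $G[U]$ has maximum degree at most $2\lambda f$.
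\end{lemma}
\begin{proof}
A node with more than $\lambda/p_s$ neighbors in $X_{s-1}$ survives step $s$ with probability at most $e^{-\lambda}$. This gives the first bound. A node of $X_{s-1}$ therefore has at most $\lambda f$ neighbors in $U_s$ in expectation. There are no edges between different sets $U_s$, so (C1) gives the second bound.
\end{proof}

\section{The Cluster-and-Compete Reduction}\label{sec:reduction}

In this section we maintain an independent set $I$. A node is \emph{covered} if it lies in $B_3(I)$, and \emph{live} otherwise. We only ever add to $I$ an independent set of currently live nodes, so $I$ stays independent. Covered nodes remain in $G$ for the purpose of measuring distances. We use the parameters
\[
q=\lceil n^{\eps/40}\rceil,\qquad t=\lceil40/\eps\rceil,\qquad \rho_i=\min\{1,q^i/n\}\quad(0\le i\le t).
\]
Note that $t=O(1)$ and $\rho_t=1$.

\begin{definition}
A \emph{clustering} of $A\subseteq V$ is a map $\phi:A\to V$. Its values are \emph{labels}, and the nodes with a given label form a \emph{cluster}. A node $y\in A$ \emph{sees} the labels in $\phi(N[y]\cap A)$. The \emph{overlap} of $\phi$ is the largest number of labels seen by a node of $A$. The \emph{width} of a set $C\subseteq V$ is the least size of a set $D\subseteq V$ with $C\subseteq N[D]$. The width of $\phi$ is the largest width of a cluster.
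\end{definition}

Deleting nodes from $A$ increases neither the overlap nor the width.

Our first tool is Algorithm~\ref{alg:compete}. Its input is a set $M$ with a proper coloring $\chi$ of $G[M]$, such that the neighbors in $M$ of any node of $M$ have at most $d$ colors. If $G[M]$ has maximum degree at most $d$, the identity map $\id$ is such a coloring.

\begin{algorithm2e}[ht]
\caption{$\Compete(M,\chi,d,K)$}\label{alg:compete}
Each color becomes \emph{active} independently with probability $1/(d\sqrt K)$\;
Every two active colors play a game, decided by an independent fair coin\;
A node $z\in M$ \emph{wins} if $\chi(z)$ is active and beats every active color on a neighbor of $z$ in $M$\;
Add the winners to $I$\;
\end{algorithm2e}

\begin{lemma}\label{lem:compete}
Let $d$ and $K$ be positive integers, with $K$ larger than an absolute constant, and put
\[
\eta(K)=2^{-(\log K)^2/10}.
\]
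The winners of $\Compete(M,\chi,d,K)$ form an independent set. Any fixed $T\subseteq M$ with at least $dK$ colors contains a winner with probability at least $1-\eta(K)$. The procedure takes $O(1)$ rounds and $O(m+n)$ total memory.
\end{lemma}
\begin{proof}
Adjacent nodes have different colors, and only one of two colors wins their game. So the winners are independent. Only games between colors joined by an edge matter, and their coins can be drawn after grouping the edges by color pair.

Fix nodes $z_1,\dots,z_{dK}\in T$ of distinct colors. Call $z_j$ active if its color is active, and call the active colors on its neighbors its \emph{rivals}. Let $k=\lfloor(\log K)/4\rfloor$. The expected number of active $z_j$ is $\sqrt K$, so fewer than $\sqrt K/2$ are active with probability at most $e^{-\sqrt K/8}$. The color of $z_j$ does not occur on its neighbors. Hence the probability that some $z_j$ is active and has at least $k$ rivals is at most
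\[
dK\cdot\frac1{d\sqrt K}\cdot\binom dk\Bigl(\frac1{d\sqrt K}\Bigr)^{k}\le K^{(1-k)/2}\le K\cdot2^{-(\log K)^2/8}.
\]

Fix a set of active colors for which neither event occurs. Each active $z_j$ must win at most $k-1$ games. A game involves two colors, so it matters to at most two of the $z_j$. We can thus choose greedily at least $\sqrt K/(2k)$ active $z_j$ whose sets of games are disjoint. They win independently, each with probability at least $2^{1-k}\ge2K^{-1/4}$. All of them fail with probability at most $\exp(-K^{1/4}/k)$. For large $K$, the three failure probabilities sum to at most $\eta(K)$.
\end{proof}

Deciding the games by a random order of the colors would not give this bound. If the same $d$ colors are adjacent to all the $z_j$, then one of them precedes every active $\chi(z_j)$ with probability about $1/K$.

Our second tool selects well-separated nodes in each cluster. Given a clustering $\phi$ of a set $X$, the procedure $\PackStep(X,\phi,i)$ does the following.
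\begin{description}
\item[Step 1:] Take a fresh $\rho_i$-sample of $X$.
\item[Step 2:] In each cluster, scan the sampled nodes in order of ID. Select a node if it is at distance at least 3 from all nodes selected so far in this cluster.
\item[Step 3:] Delete from $X$ each node within distance 2 of a selected node of its own cluster. Return the selected nodes.
\end{description}
We say that $X$ is \emph{$i$-thin} if $|X\cap C\cap N[w]|\le\lambda/\rho_i$ for every cluster $C$ and every $w\in V$. Every set is 0-thin, and subsets of $i$-thin sets are $i$-thin.

\begin{lemma}\label{lem:packstep}
Suppose that $\phi$ has width at most $s$, where $1\le s\le q^5$, and that $X$ is $(i-1)$-thin. Then the following hold whp.
\begin{itemize}
\item[(a)] A $\rho_i$-sample of $X$ has at most $2\lambda qs\le q^7$ nodes in each cluster.
\item[(b)] After $\PackStep(X,\phi,i)$ the set $X$ is $i$-thin. If $i=t$, it is empty.
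\item[(c)] The procedure takes $O(1)$ rounds and $O(m+n)$ total memory.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A cluster has at most $s\lambda/\rho_{i-1}$ nodes in $X$, and $\rho_i\le q\rho_{i-1}$. Apply (C1).

(b) Fix $C$ and $w$. Scan all of $X\cap C$ in order of ID, and reveal the sampling coin of a node only if no node of $C$ selected earlier is within distance 2 of it. Every node that survives Step~3 has its coin revealed. Any two nodes of $N[w]$ are within distance 2. So if a revealed coin in $C\cap N[w]$ succeeds, then no node of $C\cap N[w]$ survives. For more than $\lambda/\rho_i$ nodes to survive, the first $\lceil\lambda/\rho_i\rceil$ coins revealed in $C\cap N[w]$ must all fail. This has probability at most $e^{-\lambda}$. If $i=t$ then no coin fails.

(c) For each sampled $v$ and each $x\in N[v]$, create a record $(\phi(v),x,v)$. There are $O(m+n)$ records. Group them by their first two entries. Two sampled nodes of a cluster are within distance 2 exactly when they occur in a common group. By (a), a group has at most $q^7$ records, so we can store the records in sorted order without splitting any group between machines.

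Step~2 needs the Boolean matrix that says which sampled nodes of a cluster are within distance 2. It has at most $q^{14}\le n^{\eps/2}$ entries. A machine handles, one at a time, the clusters whose records it holds in full. It holds parts of at most two other clusters, and computes a partial matrix for each. These partial matrices are combined by entrywise OR along trees of fan-in $n^{\eps/2}$ and constant depth. The root of each tree performs the scan.

In Step~3, a node $u$ is deleted exactly when there is a record $(\phi(u),x,v)$ with $x\in N[u]$ and $v$ selected. This is decided by $O(m+n)$ yes/no lookups.
\end{proof}

The procedure $\Pack(A,\phi)$ starts with $X=A$, runs $\PackStep(X,\phi,i)$ for $i=1,\dots,t$, and returns all selected nodes.

\begin{lemma}\label{lem:pack}
Let $\phi$ be a clustering of $A$ with overlap at most $d$ and width at most $q^5$. Then $\Pack(A,\phi)$ returns a set $P\subseteq A$ such that $A\subseteq B_2(P)$ and $G[P]$ has maximum degree at most $d$. Whp it takes $O(1)$ rounds and $O(m+n)$ total memory.
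\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:packstep} inductively. Every node is eventually deleted, so $A\subseteq B_2(P)$. Two nodes of $P$ in the same cluster are at distance at least 3, whether or not the same call selected them. Hence for $v\in P$ the set $N[v]\cap P$ has at most one node of each cluster, and $v$ sees at most $d$ labels.
\end{proof}

Algorithm~\ref{alg:refine} combines the two tools to build a new clustering $\psi$. After each call to \Compete, the newly covered nodes are deleted from $A$ and $X$ at once.

\begin{algorithm2e}[ht]
\caption{$\Refine(A,\phi,K)$}\label{alg:refine}
$X\leftarrow A$\;
\For{$i=1$ \KwTo $t$}{
Let $W$ be a $\rho_i$-sample of $X$\;
Each label becomes a \emph{leader} for this iteration, independently with probability $\lambda/K^5$\;
Each $u\in X$ with $|\phi(N[u]\cap W)|\ge K^5$ \emph{moves}: it takes a leader in $\phi(N[u]\cap W)$ as $\psi(u)$ and leaves $X$\;
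For each cluster $C$ of $\phi$, compute an MIS of $G[W\cap C]$. Let $M$ be their union\;
$\Compete(M,\phi,K^{10},K)$\label{line:first}\;
$P\leftarrow\PackStep(X,\phi,i)$. Each node $u$ deleted by this call \emph{stays}: $\psi(u)\leftarrow\phi(u)$\;
$\Compete(P,\phi,4K^5,K)$\label{line:second}\;
}
\Return $\psi$\;
\end{algorithm2e}

\begin{lemma}\label{lem:refine}
Let $K\ge\lambda^2$ be an integer, and let $\phi$ be a clustering of a set $A$ of live nodes with overlap at most $K^{10}$ and width at most $q^3$. Whp, \Refine\ takes $O(1)$ rounds and $O(m+n)$ total memory, and returns a clustering $\psi$ of the remaining nodes of $A$ with width at most $q^5$. For each node $y$, the probability that $y$ remains in $A$ and sees more than $K^7$ labels of $\psi$ is at most $2t\,\eta(K)+n^{-3}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:packstep}, whp $X$ is $(i-1)$-thin at the start of iteration $i$ and is empty at the end. Also $|W\cap C|\le2\lambda q^4$, so each $G[W\cap C]$ fits on one machine. These graphs are disjoint, and the other steps use the MPC primitives. This gives the bounds on rounds and memory.

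A moving node finds no leader with probability at most $e^{-\lambda}$. So whp $\psi$ is defined on all remaining nodes. A node with $\psi$-label $a$ either has $\phi$-label $a$, or lies in $N[w]$ for a node $w$ of $\phi$-label $a$ in one of the $t$ samples $W$. The width of $\psi$ is thus at most $q^3+2t\lambda q^4\le q^5$.

It remains to count labels. We first check the calls to \Compete, and then count separately the labels of moving and of staying nodes.

\begin{claim}\label{claim:valid}
Whp, both calls to \Compete\ in an iteration have valid inputs consisting of live nodes.
\end{claim}
\begin{proof}
The sets $M$ and $P$ are each drawn from $X$ after the latest change to $I$, so they are live. Their intersections with each cluster are independent, so $\phi$ colors them properly. For $M$, the bound $K^{10}$ follows from the overlap of $\phi$.

For $P$, condition on the state at the start of the iteration. For $u\in X$, let $\nu(u)$ be the expectation of $|\phi(N[u]\cap W)|$. This count is a sum of independent indicators, one for each cluster. If $\nu(u)\ge2K^5$, then $u$ moves whp by (C2). So every node still in $X$ when \PackStep\ is called has $\nu(u)<2K^5$. That call takes a fresh sample, at the same rate, from a subset of the earlier set $X$. The expected number of labels of this sample in $N[u]$ is therefore at most $\nu(u)$. By (C1) the actual number is below $4K^5$, and $P$ is a subset of the sample.
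\end{proof}

\begin{claim}\label{claim:move}
Fix $y$ and an iteration. Except with probability $\eta(K)+n^{-4}$, either $y$ is covered after the iteration, or the nodes of $N[y]$ that move in it take at most $2\lambda K^6$ labels.
\end{claim}
\begin{proof}
These labels are leaders in the set $\Lambda=\phi(B_2(y)\cap W)$. Leaders are chosen independently of $W$. If $|\Lambda|<K^{11}$, then by (C1) fewer than $2\lambda K^6$ labels of $\Lambda$ are leaders. Suppose that $|\Lambda|\ge K^{11}$. Each node of $W$ is within distance 1 of a node of $M$ with the same label. So $M\cap B_3(y)$ has at least $K^{10}\cdot K$ colors. By Lemma~\ref{lem:compete}, Line~\ref{line:first} covers $y$ except with probability $\eta(K)$.
\end{proof}

\begin{claim}\label{claim:stay}
Fix $y$ and an iteration. Except with probability $\eta(K)+n^{-4}$, either $y$ is covered after the iteration, or the nodes of $N[y]$ that stay in it have fewer than $4K^6$ labels.
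\end{claim}
\begin{proof}
A staying node is within distance 2 of a node of $P$ with the same label. If there are at least $4K^6$ such labels, then $P\cap B_3(y)$ has at least $4K^5\cdot K$ colors. Apply Lemma~\ref{lem:compete} to Line~\ref{line:second}.
\end{proof}

Sum over the $t$ iterations. Except with probability $2t\,\eta(K)+n^{-3}$, the node $y$ is covered or sees at most $t(2\lambda+4)K^6\le K^7$ labels.
\end{proof}

\Refine\ increases the width, so it cannot simply be repeated. We restore the width by regrouping the nodes into clusters of radius 2. This works under the following condition, which we establish once, at the start of the algorithm of Section~\ref{sec:beta}:
\begin{equation}\label{eq:width}
\text{for every live node $z$, the set $B_2(z)$ has width at most $q^3$.}
\end{equation}
The condition continues to hold when $I$ grows.

\begin{theorem}[Cluster-and-Compete Theorem]\label{thm:reduce}
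Assume~\eqref{eq:width}. Let $K\ge\lambda^2$ be an integer, and let $\phi$ be a clustering of a set $A$ of live nodes with overlap at most $K^{10}$ and width at most $q^3$. In $O(1)$ rounds and $\tO(m+n)$ total memory we can, whp, extend $I$ and partition the nodes of $A$ that are still live into
\begin{itemize}
\item[(i)] a set $F$ with $|F|\le n\cdot2^{-(\log K)^2/20}$, and
\item[(ii)] a set $A'$ with a clustering $\phi'$ of overlap at most $K^8$ and width at most $q^3$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider the following trial.
\begin{description}
\item[Step 1:] Compute $\psi=\Refine(A,\phi,K)$. Transfer from $A$ to $F$ all nodes that see more than $K^7$ labels of $\psi$.
\item[Step 2:] Compute $P=\Pack(A,\psi)$. For $u\in A$, let $\phi'(u)$ be the node of least ID in $P\cap B_2(u)$.
\item[Step 3:] Run $\Compete(P,\id,K^7,K)$ and delete the covered nodes from $A$ and $F$. Transfer from $A$ to $F$ all nodes that see more than $K^8$ labels of $\phi'$. Let $A'$ be the rest of $A$.
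\end{description}
After Step~1, $\psi$ has overlap at most $K^7$ and width at most $q^5$. By Lemma~\ref{lem:pack}, $\phi'$ is well defined and the call in Step~3 is valid. Each cluster of $\phi'$ lies in $B_2(z)$ for a node $z$ that was live in Step~2. So (ii) follows from~\eqref{eq:width}.

The labels of $\phi'$ seen by $y$ belong to $P\cap B_3(y)$. If this set has at least $K^8$ nodes, then Step~3 covers $y$ except with probability $\eta(K)$. Together with Lemma~\ref{lem:refine} this gives
\[
\mathbf E|F|\le(2t+1)\,n\,\eta(K)+1/n,
\]
where the last term includes the failure of any high-probability event.

Run $\lambda$ independent trials in parallel, each with its own copy of $I$, and keep the one with the smallest $F$. By Markov's inequality, with probability at least $1-2^{-\lambda}$ it has $|F|\le2(2t+1)n\,\eta(K)+2/n$. If $F$ is nonempty then $2/n\le|F|/2$. Hence $|F|\le4(2t+1)n\,\eta(K)\le n\sqrt{\eta(K)}$, which is (i).
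\end{proof}

\section{A Faster 2-Ruling Set Algorithm}\label{sec:two}

As in~\cite{KPP20}, the algorithm finds a dominating set of low degree, shatters it, and completes an MIS of it. This section does not use Section~\ref{sec:reduction}. The shattering and finishing lemmas will be needed again in Section~\ref{sec:beta}.

\subsection{Gathering balls ahead of time}

The \emph{$r$-ball} of a node $v$ in a directed graph consists of the arcs on walks of length at most $r$ from $v$. An undirected edge counts as two arcs. If all out-degrees are at most $b$, where $b\ge2$, an $r$-ball has at most $2b^r$ arcs. In a \emph{doubling step}, each node fetches the $r$-balls of the nodes in its $r$-ball and so learns its $2r$-ball. If the $r$-balls have at most $s$ arcs and $s^2=O(n^\eps)$, this takes $O(1)$ rounds and $O(s^2)$ words per node.

Gathering from scratch costs $O(\log r)$ rounds for each phase of a simulation. The next lemma avoids this cost. The graph $\Gamma_{j,i}$ should be read as an overestimate, available at the start of phase $j$, of the graph needed in phase $j+i$.

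\begin{lemma}\label{lem:pipeline}
Let $r=2^k$, $b\ge2$ and $b^{3r}\le\sigma\le n^{\eps/2}$, and let $Y$ be a set of at most $n/\sigma$ nodes. Suppose that at the start of each phase $j=1,2,\dots$ of a computation we are given directed graphs $\Gamma_{j,0},\dots,\Gamma_{j,k}$ on $Y$ such that
\begin{itemize}
\item[(a)] $\Gamma_{j,i}$ has maximum out-degree at most $b^{i+1}$, and
\item[(b)] $\Gamma_{j+1,i-1}\subseteq\Gamma_{j,i}$ for $1\le i\le k$.
\end{itemize}
Then, using $O(k+1)$ rounds at the beginning and $O(1)$ rounds per phase, each node of $Y$ can learn its $r$-ball in $\Gamma_{j,0}$ at the start of phase $j$, along with $\tO(1)$ words of current data on each node of the ball. The total memory is $\tO(n)$.
\end{lemma}
\begin{proof}
We maintain that at the start of phase $j$ each node knows its $(r/2^i)$-ball in $\Gamma_{j,i}$, for all $0\le i\le k$. Such a ball has at most $2b^{(i+1)r/2^i}\le2b^r$ arcs. For $j=1$, at most $k$ doubling steps in each graph, run in parallel, establish this.

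Consider the passage to phase $j+1$, and let $1\le i\le k$. By (b), the known ball in $\Gamma_{j,i}$ contains the $(r/2^i)$-ball in $\Gamma_{j+1,i-1}$. We extract the latter by looking up each arc. One doubling step then gives the $(r/2^{i-1})$-ball. The 1-balls in $\Gamma_{j+1,k}$ are given. Each node uses $\tO(b^{2r})=\tO(\sigma)$ words, which respects both memory bounds.
\end{proof}

In both applications, the graphs that refer to phases after the last one are taken to be empty.

\subsection{Simulating \Sparsify\ with near-linear total memory}

\begin{lemma}\label{lem:stage}
Let $G[X]$ have maximum degree at most $D$, where $2^{(\log\log n)^2}\le D\le n$. Put $f=2^{\log^{2/3}D}$ and $\sigma=D^{\eps/2}$. In $O(\log^{1/6}D)$ rounds and $\tO(m+n)$ total memory we can, whp, find $U\subseteq X$ such that $|U|\le n/\sigma$, the graph $G[U]$ has maximum degree at most $f^2$, and $G[X\setminus N[U]]$ has maximum degree at most $D^{2/3}$.
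\end{lemma}
\begin{proof}
Run \Sparsify\ with $p_s=\min\{f^s/D,\,D^{-1/2}\}$ for $L=\lceil\frac12\log^{1/3}D\rceil$ steps, so that $p_L=D^{-1/2}$. The lower bound on $D$ gives $2\lambda\le f$ and $\lambda\sqrt D\le D^{2/3}$. Both degree bounds now follow from Lemma~\ref{lem:sparsify}.

Draw the coins of all nodes for all steps in advance. Let $Y$ be the set of nodes with at least one successful coin. Then $U\subseteq Y$, and by (C1) we have $|Y|\le2Ln/\sqrt D\le n/\sigma$.

Let $r$ be the largest power of two with $f^{6r^2}\le\sigma$, so $r=\Theta(\log^{1/6}D)$. Put $b=f^{2r}$ and divide the steps into phases of $r$ steps. Phase $j$ begins after step $s=(j-1)r$. Let $\Gamma_{j,i}$ consist of the edges between nodes of $X_s$ that have a successful coin in phase $j+i$. Condition (b) of Lemma~\ref{lem:pipeline} holds because the sets $X_s$ shrink. The set $X_s$ depends only on coins of earlier phases, and $G[X_s]$ has maximum degree at most $\lambda/p_s$. A node has a successful coin in phase $j+i$ with probability at most $rf^{(i+1)r}p_s$. By (C1), the degrees in $\Gamma_{j,i}$ are at most
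\[
2\lambda rf^{(i+1)r}\le f^r\cdot f^{(i+1)r}\le b^{i+1},
\]
which is condition (a).

A node of $X_s$ joins $U$ in a step of phase $j$ exactly when its coin for that step succeeds and no node in its closed neighborhood has joined earlier in the phase. By induction on the step, this is determined by the coins in its $r$-ball in $\Gamma_{j,0}$. So each node of $Y$ decides locally whether it joins, and the dominated nodes are then removed in $O(1)$ rounds. By Lemma~\ref{lem:pipeline}, the number of rounds is $O(1+\log r+L/r)=O(\log^{1/6}D)$.
\end{proof}

\subsection{Simulating graph shattering with near-linear total memory}

Algorithm~\ref{alg:shatter} is a variant of Ghaffari's MIS algorithm~\cite{Gha16}, with the sampled estimates of~\cite{GU19}. It runs on an induced subgraph $H$ of $G$ with maximum degree at most $d$, where $2\le d\le n$. In this subsection, neighbors and distances refer to $H$. A node is \emph{decided} once it or a neighbor has joined the independent set. Decided nodes are not removed; they keep halving their \emph{desire-levels} $\pi_s$.

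\begin{algorithm2e}[ht]
\caption{$\Shatter(H,d)$, where $c_1$ is a large absolute constant}\label{alg:shatter}
$\pi_1(v)\leftarrow1/2$ for every node $v$\;
\For{$s=1$ \KwTo $T=\lceil c_1\log d\rceil$}{
Each node $u$ draws $x_{s,0}(u),\dots,x_{s,\lambda}(u)$ uniformly from $[0,1)$. Such a number is \emph{low} if it is less than $\pi_s(u)$\;
A node $v$ is \emph{calm} if it is undecided and fewer than $2\lambda$ of the numbers $x_{s,h}(u)$, with $u$ a neighbor of $v$ and $1\le h\le\lambda$, are low\;
A node $v$ \emph{beeps} if it is calm and $x_{s,0}(v)$ is low. It joins the independent set if it beeps and no neighbor does\;
$\pi_{s+1}(v)\leftarrow\min\{2\pi_s(v),1/2\}$ if $v$ is calm, and $\pi_{s+1}(v)\leftarrow\pi_s(v)/2$ otherwise\;
}
\end{algorithm2e}

Only the first $T+1$ bits of each random number matter, so a node has $\tO(1)$ words of data. One iteration takes $O(1)$ MPC rounds. Its outcome at a node depends only on the data within distance 3.

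The \emph{load} $\mu_s(v)$ is the sum of $\pi_s(u)$ over all neighbors $u$ of $v$. The number of low numbers counted by $v$ has mean $\lambda\mu_s(v)$. By (C1) and (C2), whp the following holds in every iteration:
\begin{equation}\label{eq:calm}
\text{undecided nodes of load at most 1 are calm, and nodes of load at least 4 are not.}
\end{equation}
In the proofs we analyze the process in which calmness is overridden whenever it would violate~\eqref{eq:calm}. Whp this process coincides with the real one.

\begin{lemma}\label{lem:shatter}
Let $R$ be the set of nodes left undecided by $\Shatter(H,d)$, and let $R^+$ be the set of nodes within distance 2 of $R$. Whp, each component of $H[R^+]$ has at most $2\lambda d^6$ nodes and diameter $O(\lambda)$.
\end{lemma}
\begin{proof}
An iteration is \emph{golden} for an undecided node $v$ if (i) $v$ is calm and $\pi_s(v)=1/2$, or (ii) the desire-levels of the calm neighbors of $v$ sum to at least $1/8$.

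\emph{Many iterations are golden.} Consider the potential
\[
\Phi_s=\log\frac1{2\pi_s(v)}+4\log\max\{1,2\mu_s(v)\}.
\]
It is nonnegative, starts at no more than $4\log d$, and grows by at most 5 in any iteration. Suppose that $v$ is undecided and iteration $s$ is not golden. Then $\mu_{s+1}(v)\le\mu_s(v)/2+3/16$, so the second term does not grow. If $v$ is calm, the first term drops by 1. If $v$ is not calm, the first term grows by 1. In that case $\mu_s(v)>1$ by~\eqref{eq:calm}, so the second term drops by at least $4\log(16/11)>2$. Either way $\Phi$ drops by at least 1. A node that is never decided thus has at least $g=(T-4\log d)/6$ golden iterations.

\emph{A golden iteration decides $v$ with probability at least $\gamma=2^{-12}$.} Condition on everything before the numbers $x_{s,0}$ are revealed. We use $1-x\ge4^{-x}$ for $0\le x\le1/2$, and the fact that calm nodes have load below 4. In case (i), $v$ joins with probability at least $4^{-4}/2$. In case (ii), choose a set $S$ of calm neighbors whose desire-levels have a sum in $[1/8,1/2]$. For $u\in S$, the probability that $u$ beeps while its neighbors and the other nodes of $S$ do not is at least $\pi_s(u)\,4^{-9/2}$. These events are disjoint, so some $u\in S$ joins with probability at least $2^{-12}$.

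\emph{Distant nodes rarely fail together.} Let $Q$ be a set of nodes at pairwise distance at least 5. Under the conditioning above, whether $v$ becomes decided depends only on the numbers $x_{s,0}$ within distance 2 of $v$. These events are therefore independent for $v\in Q$. Let $g_s(v)$ count the golden iterations of $v$ among the first $s$. Then
\[
\prod_{v\in Q}\mathbf 1[v\text{ is undecided after iteration }s]\,(1-\gamma)^{-g_s(v)}
\]
is a supermartingale with initial value 1. Hence $\Pr[Q\subseteq R]\le(1-\gamma)^{g|Q|}\le d^{-18|Q|}$, if $c_1$ is large enough.

The power graph $H^{13}$ has maximum degree at most $2d^{13}$. So it has at most $n(2ed^{13})^\lambda\le nd^{16\lambda}$ connected sets of $\lambda$ nodes. By a union bound, whp $R$ contains no such set whose nodes are at pairwise distance at least 5 in $H$.

Now let $\mathcal C$ be a component of $H[R^+]$. Let $Q$ be a maximal subset of $R\cap\mathcal C$ with pairwise distances at least 5 in $H$. A path of length at most 4 between nodes of $R$ lies in $R^+$. Therefore each node of $\mathcal C$ is joined to $Q$ by a path of length at most 6 inside $\mathcal C$. It follows that $Q$ is connected by paths of length at most 13 inside $\mathcal C$, and so $|Q|<\lambda$. Thus $\mathcal C$ has at most $2\lambda d^6$ nodes and diameter at most $13\lambda+12$.
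\end{proof}

\begin{lemma}\label{lem:simshatter}
Suppose that $H$ has at most $n/\sigma$ nodes, where $\sigma\le n^{\eps/2}$ and $\log\sigma\ge\frac\eps2(\log\log n)^2$. Then whp $\Shatter(H,d)$ can be simulated in $O(\log d/\sqrt{\log\sigma}+\log\log\sigma)$ rounds with $\tO(m+n)$ total memory.
\end{lemma}
\begin{proof}
Let $a$ be the largest power of two such that $b=16a\lambda4^a$ satisfies $b^{12a}\le\sigma$, and put $r=4a$. Since $\log b=O(a+\log\log n)$, we have $a=\Theta(\sqrt{\log\sigma})$. Draw all random numbers in advance, and divide the iterations into phases of $a$ iterations.

Let $\pi$ and $\mu$ denote the desire-levels and loads at the start of phase $j$. Call $u$ \emph{$i$-relevant} if one of its numbers for phase $j+i$ is less than $2^{(i+1)a}\pi(u)$. Call $v$ \emph{$i$-heavy} if $\mu(v)\ge4\cdot2^{(i+1)a}$. The graph $\Gamma_{j,i}$ has an arc from each node that is not $i$-heavy to each of its $i$-relevant neighbors. These graphs can be built in $O(1)$ rounds.

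The numbers for phase $j+i$ are independent of $\pi$. So the expected out-degree of a node is at most
\[
a(\lambda+1)\cdot2^{(i+1)a}\cdot4\cdot2^{(i+1)a}\le8a\lambda4^{(i+1)a},
\]
and (C1) gives condition (a) of Lemma~\ref{lem:pipeline}. During one phase, desire-levels and loads change by a factor of at most $2^a$. Hence a node that is $(i-1)$-relevant at the start of phase $j+1$ was $i$-relevant at the start of phase $j$. Likewise, an $i$-heavy node becomes $(i-1)$-heavy. This gives condition (b).

It remains to simulate phase $j$ from the $r$-balls of $\Gamma_{j,0}$. A 0-heavy node has load at least 4 throughout the phase. By~\eqref{eq:calm} it is never calm, so its desire-levels and low numbers follow from its own data. A node that is not 0-relevant has no low number in the phase, and so has no effect on its neighbors. Thus the behavior of a node that is not 0-heavy depends only on its own data and on its out-neighbors. Each iteration extends this dependence by three arcs, and $3a\le r$. Every such node therefore computes its state at the end of the phase from its ball. In $O(1)$ more rounds, the 0-heavy nodes learn whether a neighbor has joined. Lemma~\ref{lem:pipeline} gives $O(\log r+T/a)$ rounds in total.
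\end{proof}

\subsection{Finishing off the computation}

Let $Z$ be the disjoint union of sets $Z_1,\dots,Z_J$, where $G[Z_j]$ has maximum degree at most $d_j$ and $d_j\ge2$. To \emph{shatter the parts in order} means to run $\Shatter(H_j,d_j)$ for $j=1,\dots,J$, where $H_j$ is induced by the nodes of $Z_j$ with no neighbor that joined in an earlier call. The nodes that join form an independent set.

\begin{lemma}\label{lem:finish}
Suppose that $J=O(\log\log n)$, and that $d_j\le n^{\eps/20}$ and $|Z_j|\,d_j^{14}=\tO(n)$ for all $j$. After the parts are shattered in order, whp the independent set can be extended to an MIS of $G[Z]$ in $O(\log\log n)$ rounds with $\tO(m+n)$ total memory.
\end{lemma}
\begin{proof}
Let $R_j$ and $R_j^+$ be the sets of Lemma~\ref{lem:shatter} for $H_j$. Perform $O(\log\lambda)$ doubling steps in all the graphs $H_j[R_j^+]$ in parallel. Each node then knows its component. A component has $O(\lambda d_j^7)$ edges, so a node uses $O(\lambda^2d_j^{14})$ words. This respects both memory bounds.

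Now process $j=1,\dots,J$ in turn. Remove from $R_j$ the nodes with a neighbor in the current independent set. In each component of $H_j[R_j^+]$, the node of least ID computes an MIS of the remaining nodes of $R_j$ in that component, and this MIS is added. Each part takes $O(1)$ rounds. At the end, every node of $Z$ is in the independent set or has a neighbor in it.
\end{proof}

\begin{theorem}\label{thm:two}
For every constant $0<\eps<1$, a 2-ruling set of any graph can be computed whp in $O(\log^{1/6}\Delta+\log\log n)$ MPC rounds, with $O(n^\eps)$ memory per machine and $\tO(m+n)$ total memory.
\end{theorem}
\begin{proof}
Start with $X=V$ and $D_1=\Delta$. While $\log D_j\ge(\log\log n)^2$, apply Lemma~\ref{lem:stage} with $D=D_j$, call its output $Z_j$, delete $N[Z_j]$ from $X$, and set $D_{j+1}=D_j^{2/3}$. Write $f_j$ and $\sigma_j$ for the parameters of that lemma, and put $d_j=f_j^2$. Then $d_j^{14}\le\sigma_j\le n^{\eps/2}$ and $|Z_j|\le n/\sigma_j$.

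Let $J$ be the first index with $\log D_J<(\log\log n)^2$; clearly $J=O(\log\log n)$. Run \Sparsify\ on $X$ with $p_s=\min\{1,\lambda^s/D_J\}$, one step at a time, until $p_s=1$. This takes $O(\log\log n)$ rounds. By Lemma~\ref{lem:sparsify}, its output $Z_J$ induces degree at most $d_J=2\lambda^2$.

The union $Z$ of the parts dominates $V$, so an MIS of $G[Z]$ is a 2-ruling set. Shatter the parts in order. For $j<J$, Lemma~\ref{lem:simshatter} does this in
\[
O\bigl(\log^{2/3}D_j/\log^{1/2}D_j+\log\log D_j\bigr)=O(\log^{1/6}D_j)
\]
rounds. For $j=J$, run the $O(\log\log n)$ iterations one at a time. Then apply Lemma~\ref{lem:finish}. The values $\log D_j$ decrease geometrically, so $\sum_{j<J}\log^{1/6}D_j=O(\log^{1/6}\Delta)$, and the bound follows.
\end{proof}

\section{Fast $\beta$-Ruling Set Algorithms for $\beta\ge3$}\label{sec:beta}

We return to the setting of Section~\ref{sec:reduction}. Algorithm~\ref{alg:three} first establishes condition~\eqref{eq:width}. It then applies the Cluster-and-Compete Theorem until the overlap is polylogarithmic. Each exceptional set $F_j$ is put aside together with its last valid clustering. All these sets are handled at the end.

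\begin{algorithm2e}[ht]
\caption{\textsc{3-RulingSet}$(G)$}\label{alg:three}
$I\leftarrow\emptyset$; $U\leftarrow\Sparsify(V;\rho_1,\dots,\rho_t)$; $\Compete(U,\id,2\lambda q,q)$\label{line:init}\;
$A_1\leftarrow$ the live nodes; $\phi_1\leftarrow\id$; $K_1\leftarrow\lceil n^{1/10}\rceil$; $j\leftarrow1$\;
\While{$K_j\ge\lambda^2$}{
Apply Theorem~\ref{thm:reduce} to $(A_j,\phi_j,K_j)$, obtaining $F_j$, $A_{j+1}$ and $\phi_{j+1}$\;
$K_{j+1}\leftarrow\lceil K_j^{4/5}\rceil$; $j\leftarrow j+1$\;
}
$J\leftarrow j$; $F_J\leftarrow A_J$; delete all covered nodes from $F_1,\dots,F_J$\;
$Z_j\leftarrow\Pack(F_j,\phi_j)$ for $1\le j\le J$; $Z\leftarrow Z_1\cup\dots\cup Z_J$\label{line:pack}\;
\Return the union of $I$ and an MIS of $G[Z]$\;
\end{algorithm2e}

\begin{lemma}\label{lem:init}
Line~\ref{line:init} takes $O(1)$ rounds and $O(m+n)$ total memory, and whp it establishes~\eqref{eq:width}.
\end{lemma}
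\begin{proof}
\Sparsify\ runs for $t=O(1)$ steps. The set $U$ dominates $V$, and by Lemma~\ref{lem:sparsify} it induces degree at most $2\lambda q$. We have $\eta(q)=n^{-\omega(1)}$. So by Lemma~\ref{lem:compete}, whp every node $z$ that is still live has $|U\cap B_3(z)|<2\lambda q^2\le q^3$. The set $U\cap B_3(z)$ dominates $B_2(z)$.
\end{proof}

\begin{lemma}\label{lem:parts}
Whp, Lines~\ref{line:init}--\ref{line:pack} take $O(\log\log n)$ rounds and $\tO(m+n)$ total memory, and $J=O(\log\log n)$. The sets $Z_j$ are disjoint and live, and every live node lies in $B_2(Z)$. Each $G[Z_j]$ has maximum degree at most $d_j$, where $d_J=\lambda^{20}$, and for $j<J$,
\[
d_j=K_j^{10}\ge\lambda^{20}\qquad\text{and}\qquad|Z_j|\le n\cdot2^{-(\log d_j)^2/2000}.
\]
\end{lemma}
\begin{proof}
The clustering $\phi_1$ has width at most 1 and overlap at most $n\le K_1^{10}$. Since $K_j^8\le K_{j+1}^{10}$, Theorem~\ref{thm:reduce} shows inductively that $\phi_j$ has width at most $q^3$ and overlap at most $K_j^{10}$. Inside the loop $K_{j+1}\le K_j^{9/10}$, so there are $O(\log\log n)$ iterations of $O(1)$ rounds each.

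At Line~\ref{line:pack}, the sets $F_j$ partition the live nodes. As $F_j\subseteq A_j$, the restriction of $\phi_j$ to $F_j$ satisfies the same bounds on width and overlap. The remaining statements follow from Lemma~\ref{lem:pack} and Theorem~\ref{thm:reduce}(i).
\end{proof}

\begin{theorem}\label{thm:three}
For every constant $0<\eps<1$, a 3-ruling set of any graph can be computed whp in $O(\log\log n)$ MPC rounds, with $O(n^\eps)$ memory per machine and $\tO(m+n)$ total memory. The same bounds hold for $\beta$-ruling sets for every $\beta\ge3$.
\end{theorem}
\begin{proof}
The nodes of $Z$ are live, so none is adjacent to $I$, and the output of Algorithm~\ref{alg:three} is independent. A covered node is within distance 3 of $I$. A live node is within distance 2 of $Z$, and so within distance 3 of the MIS of $G[Z]$. The output is therefore a 3-ruling set. By Lemma~\ref{lem:parts}, it remains to compute this MIS in $O(\log\log n)$ rounds.

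Ignore the empty parts. For $j<J$, put $\sigma_j=2^{\eps(\log d_j)^2/4000}$. Since $Z_j$ is nonempty, the size bound of Lemma~\ref{lem:parts} gives both
\[
\sigma_j\le n^{\eps/2}\qquad\text{and}\qquad|Z_j|\le n/\sigma_j.
\]
Let $r_j$ be the largest power of two with $d_j^{3r_j}\le\sigma_j$. Then $r_j=\Theta(\log d_j)$. As $d_j\ge\lambda^{20}$ and $n$ is large, $r_j\ge8$, and in particular $d_j^{14}\le\sigma_j$. The last part has polylogarithmic $d_J$. So all parts satisfy the hypotheses of Lemma~\ref{lem:finish}.

For all $j<J$ in parallel, gather the $r_j$-ball in $G[Z_j]$ of every node of $Z_j$. This takes $O(\log\log n)$ doubling steps and $O(\sigma_j)$ words per node.

Now shatter the parts in order. For $j<J$, the graph $H_j$ is an induced subgraph of $G[Z_j]$, so the stored balls contain the balls of $H_j$. In $O(1)$ rounds, each node fetches the current data of the nodes in its ball and simulates $\lfloor r_j/3\rfloor$ iterations of \Shatter. There are $O(\log d_j)=O(r_j)$ iterations, so the whole part takes $O(1)$ rounds. For $j=J$, run the $O(\log\log n)$ iterations one at a time. Shattering thus takes $O(J+\log\log n)=O(\log\log n)$ rounds, and Lemma~\ref{lem:finish} completes the MIS.
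\end{proof}

\section{Conclusions and Future Work}

For every $\beta\ge3$, randomized low-memory MPC algorithms can find $\beta$-ruling sets of general graphs in $O(\log\log n)$ rounds with near-linear total memory. For $\beta=2$, the exponent $1/6$ of~\cite{KPP20} does not need superlinear total memory, but we have not been able to lower it. Our reduction needs the third hop: the nodes around $y$ choose labels found at distance 2 from $y$, and making a cluster's candidates independent costs one more step. Whether 2-ruling sets can be found in $\mathrm{poly}(\log\log n)$ rounds remains open. We have made no attempt to optimize the polylogarithmic factors in the total memory, which are large. It would be interesting to remove them, and to derandomize Theorem~\ref{thm:three}.

\end{document}
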